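# The Throughput Cost of Distributed Channel Access with Imperfect Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best throughput that secondary users (SUs) can reach without exchanging their current sensing results. There are $N$ independent channels, with idle probabilities bounded away from 0 and 1. Each SU senses $M$ channels, with independent errors of average probability $\varepsilon$, and accesses at most one. Suppose that the number of SUs equals the mean number of idle channels. We prove that, for sufficiently small $\varepsilon$, every distributed policy wastes at least $\frac35N\varepsilon\ln(1/\varepsilon)$ idle channels per slot on average. This holds even if the SUs sense every channel, know all statistics and share all past observations. Conversely, SUs with distinct indices and a shared random seed can limit the waste to $N\varepsilon\ln(1/\varepsilon)+O(N\varepsilon+N/\sqrt M)$, without learning. For $M\ge\varepsilon^{-2}$ the optimal waste is thus determined within a factor $5/3+o(1)$ as $\varepsilon\to0$, whereas disjoint sensing sets always waste a constant fraction of the idle channels. We also give bounds for other loads and for smaller $M$.

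**Keywords:** Opportunistic spectrum access · Imperfect sensing · Cost of decentralization · Random greedy matching

## 1 Introduction

In a cognitive radio network, secondary users (SUs) transmit on channels that licensed users leave idle. A transmission succeeds only if the channel is idle and no other SU selects it. Without a central agent, each SU must judge both conditions from its own, possibly wrong, sensing results. A basic question is how much throughput this costs.

Most existing work measures the cost of learning the channel statistics. When each SU senses one channel, the policies in [1,2] achieve logarithmic regret. With collision feedback, distributed users can even match centralized regret [3,4]. Zhang et al. [5] consider one SU that senses several channels imperfectly and accesses some of them. Xu, Zhang, Yan and Wang [6] extend this model to multiple SUs. They give a centralized and a distributed policy, and compare each with its own genie-aided rule. Their distributed rule assigns disjoint sensing sets to the SUs. Zuo et al. [7] impose the same restriction and show that optimizing under it is NP-hard. Tan and Le [8] allow overlapping sets, but resolve contention on a control channel. These works do not determine the best throughput of an unrestricted distributed rule.

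Related questions arise in task assignment. In *implicit coordination* [9], every agent runs the same assignment algorithm on its own data. Berger et al. [10] show that an assignment based on random preferences reassigns only logarithmically many workers, in expectation, when one task changes. Kuszmaul [11] proves a nearly logarithmic lower bound for such history-independent assignments. Ahlberg et al. [12] study greedy matching under a random edge order, including its robustness to resampling the edge costs. Our policy is built from these ideas. The lower bound in [11], however, concerns a worst-case change of one element of an exactly known set. A throughput bound must handle typical channel states, many simultaneous errors, and policies that deliberately permit collisions.

We use the model of [6], with one accessed channel per SU and idle probabilities bounded away from 0 and 1. The *waste* is the expected number of idle channels that carry no successful transmission in a slot. At *full load*, where the number of SUs equals the mean number of idle channels, our results are as follows.

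1. For small sensing error $\varepsilon$, every distributed policy has waste at least $\frac35N\varepsilon\ln(1/\varepsilon)$ (Theorem 3). This is the main result.
2. A policy with overlapping sensing sets and a shared seed has waste at most $N\varepsilon\ln(1/\varepsilon)+O(N\varepsilon+N/\sqrt M)$ (Theorem 2). Disjoint sensing sets force waste $\Omega(N)$ (Lemma 1).
3. Every distributed policy has waste $\Omega(N/M)$. For small $\varepsilon$, this improves to $\Omega(N/\sqrt{M\ln M})$ if SUs with identical observations always choose distinct channels sensed idle (Theorem 4).

At full load, with small $\varepsilon>0$ and $M\ge\varepsilon^{-2}$, this has two consequences for regret. A policy whose reward approaches that of a disjoint benchmark falls linearly behind another distributed policy. Also, every distributed policy falls linearly behind a centralized one, however well it learns.

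Section 2 describes the model. Sections 3 and 4 treat centralized and distributed access, respectively. Section 5 evaluates an example, and Section 6 concludes.

## 2 System Model and Problem Formulation

There are $N$ channels and $U\le N$ SUs. In a slot, channel $i$ is idle ($S_i=1$) with probability $\theta_i$, independently across channels and slots. Throughout, $\theta_i\in[a,1-a]$ for a fixed $a>0$.

Each SU selects at most $M\le N$ channels and senses them simultaneously. An idle channel is reported busy with probability $P_f\le\frac12$. A busy channel is reported idle with probability $P_m=1-P_d\le\frac12$. Given the states, all reports are independent. The SU then transmits on one of the channels it sensed, or stays silent. A transmission succeeds if the channel is idle and no other SU uses it.

Define

$$
\bar\theta=\frac1N\sum_i\theta_i,\qquad \varepsilon_i=\theta_iP_f+(1-\theta_i)P_m,\qquad \varepsilon=\frac1N\sum_i\varepsilon_i,\qquad \delta=\frac UN-\bar\theta .
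$$

Then $\varepsilon\le P_f+P_m\le\varepsilon/a$, and full load means $\delta=0$. The waste in a slot is

$$
L=N\bar\theta-\mathbb E[\text{number of successful transmissions}].
$$

A *distributed policy* may use the values $\theta_i$, shared randomness and the entire past of all SUs. Its only restriction is that no SU sees another SU's reports from the current slot. We write $L^*$ for the minimum waste of such a policy.

Let $X_u\in\{0,1\}^N$ be the reports that SU $u$ would obtain by sensing every channel, and let $X$ denote a generic report vector. Conditional on the past and on the policy's randomness, SU $u$ chooses $f_u(X_u)$ for a deterministic function

$$
f_u:\{0,1\}^N\to\{0,1,\dots,N\},
$$

where 0 means silence. The current states and reports are independent of what we conditioned on. It therefore suffices to prove lower bounds for fixed sensing sets and fixed functions $f_u$.

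**Notation.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, so that $L\ge N\delta^-$ for every policy. The vector $s^j$ is $s$ with coordinate $j$ flipped, and $|s|$ is its number of ones. The symbol $\triangle$ denotes symmetric difference, $\mathbb I$ an indicator, and $H_n$ the $n$th harmonic number. The positive constants $c$ and $C$ depend only on $a$ and may change between occurrences. Terms $\varepsilon\ln(\cdot)$ are zero when $\varepsilon=0$.

## 3 Centralized Sensing and Access

As in [6], a central agent collects the current reports and may assign any SU to any channel. It can correct sensing errors by voting.

**Theorem 1.** *If $k=\lfloor UM/N\rfloor\ge1$, a centralized policy achieves*

$$
L\le N\delta^-+\tfrac12\sqrt N+N(4\varepsilon/a)^{k/2}.
$$

*Proof.* Assign sensing sets cyclically, so that each channel is sensed by at least $k$ SUs. The majority of $k$ reports is wrong or tied with probability at most $2^k(\varepsilon/a)^{k/2}$. Assign as many SUs as possible to distinct channels declared idle. The number of successes is at least $\min(U,|S|)$ minus the number of wrong declarations. Finally, $\mathbb E(|S|-U)^+\le N\delta^-+\frac12\sqrt N$. ∎

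## 4 Distributed Sensing and Access

### 4.1 A Policy with Overlapping Sensing Sets

We first note that disjoint sensing sets cannot be efficient at full load.

**Lemma 1.** *If $\delta=0$ and the sensing sets are disjoint, then $L\ge Ua^{N/U}\ge Na^{1+1/a}$.*

*Proof.* At full load, $L$ is the expected number of unsuccessful SUs. An SU that senses $m_u$ channels fails if all are busy, which has probability at least $a^{m_u}$. Apply convexity, using $\sum_um_u\le N$ and $U\ge aN$. ∎

In Algorithm 1, the SUs of a group sense the same channels. Each computes a matching from its own reports and follows its part of that matching. The algorithm uses neither the $\theta_i$ nor any feedback.

**Algorithm 1. Access by a common random greedy matching**

*Setup, from a shared seed:*

1. Set $m=\min\{M,\lfloor(P_f+P_m)^{-2}\rfloor\}$, with $m=M$ if sensing is perfect. Set $G=\lceil N/m\rceil$.
2. Split the channels uniformly at random into $G$ groups whose sizes differ by at most one. Split the SUs by index into $G$ groups whose sizes differ by at most one.
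3. In each group, order all SU–channel pairs uniformly at random.

*In each slot, SU $u$ acts as follows:*

4. It senses all channels of its group.
5. It scans the pairs in order. It accepts a pair if it sensed the channel idle and neither member belongs to an earlier accepted pair.
6. It transmits on the channel paired with $u$, if there is one.

The analysis rests on the effect of one sensing error. Consider a complete bipartite graph with sides of sizes $x\ge1$ and $y\ge0$, and a uniformly random edge order. Mark a vertex on the side of size $x$. Let $F(x,y)$ be the expected size of the symmetric difference between the greedy matchings with and without that vertex.

**Lemma 2.** *For $k\ge1$,*

$$
\begin{aligned}
F(n+k,n)&=H_{n+k}-H_k+\frac n{n+k} &&(n\ge0),\\
F(n,n+k-1)&=H_{n+k-1}-H_k+1 &&(n\ge1).
\end{aligned}
$$

*In particular, $F(x,y)\le1+\ln\big(\max(x,y)/\max(1,|x-y|)\big)$.*

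*Proof.* Clearly $F(x,0)=0$. For $y\ge1$, the first edge contains the marked vertex with probability $1/x$. In that case only one run accepts it, and the remaining graphs differ exactly in its other endpoint. Otherwise both runs accept it. In either case the remaining order is uniform, so

$$
F(x,y)=\frac{1+F(y,x-1)}x+\frac{x-1}xF(x-1,y-1),
$$

with the last term absent when $x=1$.

Use induction on $n$, and put $h=H_{n+k-1}-H_k$. The recurrence gives

$$
F(n,n+k-1)=\frac1n\Big(1+h+\frac{n-1}{n+k-1}\Big)+\frac{n-1}n\Big(1+h-\frac1{n+k-1}\Big)=h+1,
$$

and then

$$
F(n+k,n)=\frac{h+2}{n+k}+\frac{n+k-1}{n+k}\Big(h+\frac{n-1}{n+k-1}\Big)=h+\frac{n+1}{n+k}.
$$

These are the claimed formulas. The inequality follows from $H_l-H_k\le\ln(l/k)$ for $l\ge k$. ∎

**Theorem 2.** *In every slot, Algorithm 1 satisfies*

$$
\frac LN\le\delta^-+\varepsilon\ln\frac1{\varepsilon+|\delta|}+C\Big(\varepsilon+\frac1{\sqrt M}\Big),
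$$

*where the expectation includes the seed.*

*Proof.* If $m<16$, the bound is trivial for large $C$. Otherwise put $n=N/G\in[m/2,m]$. Then

$$
\varepsilon\le n^{-1/2}\le C(\varepsilon+M^{-1/2}).\tag{1}
$$

Let $\mathcal G(x)$ be the union, over all groups, of the greedy matchings computed from $x$. A group has $nU/N+O(1)$ SUs. Its number of idle channels has mean $n\bar\theta+O(1)$ and variance $O(n)$, including the randomness of the partition. Hence $\mathcal G(S)$ misses at most $N\delta^-+CN/\sqrt n$ idle channels in expectation.

Suppose that a pair $(u,i)\in\mathcal G(S)$ yields no success. Then either $(u,i)\notin\mathcal G(X_u)$, or $(v,i)\in\mathcal G(X_v)$ for some $v\ne u$. In both cases some pair $(v,i)$ with the same channel lies in $\mathcal G(S)\triangle\mathcal G(X_v)$. Every $(S,X_v)$ has the law of $(S,X)$, so

$$
L\le N\delta^-+CN/\sqrt n+\mathbb E|\mathcal G(S)\triangle\mathcal G(X)|.\tag{2}
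$$

Change $S$ into $X$ one coordinate at a time. Step $j$ changes the vector with probability $\varepsilon_j$, independently of the other coordinates and of the seed. At this step, let $Z$ be the number of SUs in the group of $j$ minus the number of ones in that group, counting $j$ as a one. By Lemma 2, the step contributes at most

$$
\varepsilon_j\big(1+\ln(n+1)-\mathbb E\ln\max(1,|Z|)\big)\tag{3}
$$

to the last term of (2).

The number of sensing errors in the group has second moment $O(n)$, because $m(P_f+P_m)\le\sqrt m$. Thus $\mathbb E(Z-n\delta)^2\le Cn$. Given the partition, the other bits of the group are independent, with means in $[a/2,1-a/2]$. A sum of independent bits with variance $V$ has point probabilities $O(V^{-1/2})$ [13]. Hence $\mathbb P(Z=z)\le C/\sqrt n$ for every $z$.

Put $g=\sqrt n+n|\delta|$. For $1\le y\le g/2$, these two bounds give

$$
\mathbb P(|Z|\le y)\le C\min\{y/\sqrt n,\;n/g^2\}\le C(y/g)^{2/3}.
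$$

Here the bound $Cn/g^2$ is Chebyshev's inequality if $g\ge4\sqrt n$, and is trivial otherwise. Integrating against $dy/y$ gives $\mathbb E\ln\max(1,|Z|)\ge\ln g-C$. So (3) is at most

$$
\varepsilon_j\Big(\ln\frac1{n^{-1/2}+|\delta|}+C\Big).
$$

Sum over $j$, and use (1) and (2). ∎

### 4.2 Lower Bound Due to Sensing Errors

We now show that the logarithm is unavoidable. A good policy determines a matching for each channel state, and flipping one channel changes this matching along an alternating path. Few vertices are unmatched, so many paths must merge before they end. Short paths require rapid merging. We show that both path length and merging cause waste.

Fix functions $f_u$, assume $\varepsilon>0$, and put $\kappa=1/2000$. Let $O_i(x)=\{u:f_u(x)=i\}$. For a state $s$ with $s_i=1$, define

$$
\begin{aligned}
p_{ui}(s)&=\mathbb P(f_u(X)=i\mid S=s),\\
q_{ui}(s)&=\mathbb P(O_i(X)=\{u\}\mid S=s),\\
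V_i(s)&=\sum_u\min\{p_{ui}(s),1-p_{ui}(s)\}.
\end{aligned}
$$

Let $\ell_i(s)$ be the conditional probability that channel $i$ carries no success. If $s_i=0$, set $q_{ui}(s)=\ell_i(s)=0$. Thus $L=\mathbb E\sum_i\ell_i(S)$.

The definition of $q$ gives all SUs the same report vector, whereas $\ell$ refers to their actual independent reports. Regard SUs and channels as vertices, and pairs $e=(u,i)$ as edges. The values $q_e(s)$ at any vertex sum to at most 1.

Call an idle channel $i$ *settled* at $s$ if $V_i(s)\le\kappa$ and exactly one SU $u$ has $p_{ui}(s)>\frac12$. The resulting pairs $(u,i)$ form a matching $\pi_s$. An SU or idle channel not covered by $\pi_s$ is *free*. Let $D$ be the expected number of free vertices.

**Lemma 3.** *Every $e\in\pi_s$ has $q_e(s)\ge1-\kappa$. For an idle channel $i$,*

$$
\sum_uq_{ui}(s)(1-q_{ui}(s))\le
\begin{cases}
\ell_i(s)/(1-\kappa)&\text{if $i$ is settled},\\
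2.32\,\ell_i(s)&\text{otherwise}.
\end{cases}\tag{4}
$$

*Moreover, $D\le4L/\kappa+N\delta$.*

*Proof.* Condition on $S=s$, fix $i$, and omit both from the notation. The channel is wasted whenever an even number of SUs use it. By independence of the reports,

$$
\ell\ge\tfrac12\Big(1+\prod_u(1-2p_u)\Big)\ge\tfrac12(1-e^{-2V}).\tag{5}
$$

Let $O^*=\{u:p_u>\frac12\}$. Then $\mathbb E|O(X)\triangle O^*|=V$, which proves the first claim.

For a set $O$ of SUs, let $\chi(O)$ be the $u$th unit vector if $O=\{u\}$, and zero if $|O|\ne1$. We have $\|\chi(O)-\chi(O^*)\|^2\le|O\triangle O^*|$. Therefore

$$
\sum_uq_u(1-q_u)\le\mathbb E\|\chi(O(X))-\chi(O^*)\|^2\le V.
$$

The left side is also at most 1. By (5), $\ell\ge V(1-V)$ and $\ell\ge\frac12(1-e^{-2})\min(1,V)$. This proves (4).

An unsettled idle channel has $\ell\ge\kappa/2$. If $V>\kappa$, this follows from (5). Otherwise $|O^*|\ne1$, and the actual set of transmitters equals $O^*$ with probability at least $1-\kappa$. Thus the expected number of free channels is at most $2L/\kappa$. The number of free SUs minus the number of free channels is $U-|S|$, which has mean $N\delta$. ∎

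The next inequality controls merging at one vertex. Its proof uses the weighting familiar from Carleman's inequality.

**Lemma 4.** *Let a finite set $J$ have weights $r_j>0$ with sum $\lambda$, and be partitioned into classes. Let $b_j$ be the weight of the class of $j$, and let $d_j>0$. Put*

$$
\Pi=\sum_{\{j,j'\}\text{ in different classes}}\frac{r_jr_{j'}}{\max(d_j,d_{j'})},
$$

*where the sum is over unordered pairs. Then*

$$
\sum_jr_j\ln\frac{\lambda+d_j}{b_j+d_j}\le\Big(\ln3+\frac5{24}\Big)\lambda+\frac\Pi3.
$$

*Proof.* Order $J$ by increasing $z_j=b_j+d_j$. Divide $(0,\lambda]$ into consecutive intervals of lengths $r_j$, and regard $b,d,z$ as step functions of $y\in(0,\lambda]$. Then

$$
\int_0^\lambda\frac yz\,dy=\frac12\sum_{j,j'\in J}\frac{r_jr_{j'}}{\max(z_j,z_{j'})}\le\Pi+\frac12\int_0^\lambda\frac bz\,dy.
$$

Integrate the inequality $\ln x\le\ln(3\lambda/y)-1+xy/(3\lambda)$ with $x=(\lambda+d)/z$. The sum in the lemma is at most

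$$
\lambda\ln3+\frac\Pi3+\frac13\int_0^\lambda\Big(\frac12\cdot\frac bz+\frac y\lambda\cdot\frac dz\Big)dy.
$$

Since $b+d=z$, the integrand is at most $\max(\frac12,y/\lambda)$, whose integral is $5\lambda/8$. ∎

We next assign weights to flips. Put

$$
\sigma_j(s)=\operatorname{Var}(X_j\mid S=s),\quad w_j=\mathbb E\sigma_j(S),\quad W=\sum_jw_j,\quad r_j(s)=\frac{w_j}{\mathbb P(S_j=s_j)}.
$$

Both $\sigma_j(s)$ and $r_j(s)$ depend only on $s_j$. Since $w_j=\theta_jP_f(1-P_f)+(1-\theta_j)P_m(1-P_m)$,

$$
(1-\varepsilon/a)N\varepsilon\le W\le N\varepsilon,\qquad 0<r_j(s)\le\bar r:=\varepsilon/a^2.\tag{6}
$$

For a function satisfying $\Psi(s,j)=\Psi(s^j,j)$, write $\langle\Psi\rangle=\sum_jw_j\mathbb E\Psi(S,j)$. For such $\Psi$, and for arbitrary $\psi$, averaging over $S_j$ gives

$$
\langle\Psi\rangle=\mathbb E\sum_j\sigma_j(S)\Psi(S,j),\qquad
\langle\psi(s,j)+\psi(s^j,j)\rangle=\mathbb E\sum_jr_j(S)\psi(S,j).\tag{7}
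$$

In particular, the last expectation is unchanged if $\psi(s,j)$ is replaced by $\psi(s^j,j)$.

Channel $j$ is busy in one of $s$ and $s^j$. Its component in $\pi_s\triangle\pi_{s^j}$ is therefore a path starting at $j$, possibly with no edges. Direct this path away from $j$ and call it $\Gamma(s,j)=\Gamma(s^j,j)$. Its edges into SUs belong to the state in which $j$ is idle. Its edges into channels belong to the other state. Define

$$
T=\langle|\Gamma|\rangle,\qquad W_1=\langle\mathbb I[\Gamma\ne\emptyset]\rangle,
$$

where $|\Gamma|$ counts edges. The path is empty exactly when $j$ is free in the state where it is idle. By (7),

$$
W_1\ge W-\bar rD.\tag{8}
$$

To measure how strongly a flip disturbs an edge, define

$$
h_e(s,j)=\min\Big\{1,\;2\Big(\frac{(q_e(s)-q_e(s^j))^+}{1-2\kappa}\Big)^2\Big\},\qquad
Q=\mathbb E\sum_{e\in\pi_S}\sum_jr_j(S)h_e(S,j).
$$

Finally, put $A=\ln3+\frac5{24}+2\kappa$ and $\Lambda=\bar r/\kappa$. The next two lemmas bound $AT+Q/3$ from below and from above.

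**Lemma 5.** *If $W_1>0$, then*

$$
W_1\ln\frac{W_1}{\Lambda D}\le AT+\frac Q3+2\kappa W.
$$

*Proof.* For a directed edge $e$, define its load by

$$
\lambda_e(s)=\sum_jr_j(s)\,\mathbb I[e\in\Gamma(s,j)].
$$

On the path $\Gamma(s,j)$, give $e$ the potential

$$
\Phi(e)=\ln\big(\Lambda+\lambda_e(s)+\lambda_e(s^j)\big).
$$

This is symmetric in the two states.

For a vertex $v$, let $J_v(s)$ be the set of $j$ such that $\Gamma(s,j)$ enters $v$ through an edge of $\pi_{s^j}$. Denote this directed edge by $e_j$. Put

$$
\lambda_v(s)=\sum_{j\in J_v(s)}r_j(s),\qquad b_j=\lambda_{e_j}(s),\qquad d_j=\Lambda+\lambda_{e_j}(s^j).
$$

Then $\Phi(e_j)=\ln(b_j+d_j)$. Each path edge lies in exactly one of the two matchings, so (7) gives

$$
\mathbb E\sum_v\lambda_v(S)=T.\tag{9}
$$

Partition $J_v(s)$ according to $e_j$. Since $e_j\notin\pi_s$, the class of $j$ has weight exactly $b_j$. Let $\Pi_v(s)$ be the corresponding quantity in Lemma 4.

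*Step 1: growth along a path.* Let $j\in J_v(s)$, and suppose the path leaves $v$ through $e'\in\pi_s$. Any path $\Gamma(s,j')$ containing $e'$ either starts at $v$ or has $j'\in J_v(s)$. Hence $\lambda_{e'}(s)\le\lambda_v(s)+\bar r$.

In $\pi_{s^j}$, the vertex $v$ is covered by $e_j$. So any path $\Gamma(s^j,j')$ containing $e'$ contains $e_j$ immediately before it. Hence $\lambda_{e'}(s^j)\le\lambda_{e_j}(s^j)$. As $d_j\ge\bar r/\kappa$, we obtain

$$
\Phi(e')-\Phi(e_j)\le\ln\frac{\lambda_v(s)+d_j}{b_j+d_j}+\kappa.\tag{10}
$$

If the path instead ends at $v$, call $\ln\lambda_v(s)$ its *final potential*. Inequality (10) also holds with this number in place of $\Phi(e')$.

*Step 2: the two ends.* Let $e$ be the first edge of a path, and choose $s$ to be the state in which its starting channel $j$ is idle. As above, $\lambda_e(s)\le\lambda_j(s)+\bar r$, where $\lambda_j$ is the load of the vertex $j$. Also $\lambda_e(s^j)\le\bar r$, because $j$ remains busy after any other flip. Thus

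$$
\Phi(e)\le\ln\Lambda+2\kappa+\lambda_j(s)/\Lambda.
$$

By (6), (7) and (9), the $\langle\cdot\rangle$-sum of the initial potentials of nonempty paths is at most $W_1\ln\Lambda+2\kappa W+\kappa T$.

For $j\in J_v(s)$, the path ends at $v$ exactly when $v$ is free at $s$. Hence $\mathbb E\sum_{v\text{ free}}\lambda_v(S)=W_1$. By (7) and convexity of $x\ln x$, the sum of the final potentials is

$$
\mathbb E\sum_{v\text{ free}}\lambda_v(S)\ln\lambda_v(S)\ge W_1\ln(W_1/D).
$$

Now telescope (10) along each path and apply $\langle\cdot\rangle$. By (7), the logarithms on the right sum to

$$
\mathbb E\sum_v\sum_{j\in J_v(S)}r_j(S)\ln\frac{\lambda_v(S)+d_j}{b_j+d_j}.
$$

Lemma 4 and (9) therefore give

$$
W_1\ln\frac{W_1}{\Lambda D}\le AT+2\kappa W+\frac13\,\mathbb E\sum_v\Pi_v(S).\tag{11}
$$

*Step 3: merging paths disturb each other.* Suppose that $j,j'\in J_v(s)$ and $e_j\ne e_{j'}$. By Lemma 3, both $q_{e_j}(s^j)$ and $q_{e_{j'}}(s^{j'})$ are at least $1-\kappa$. The two edges share $v$, so their $q$-values sum to at most 1 when both coordinates are flipped. The two decreases thus total at least $1-2\kappa$. Since $2x^2+2y^2\ge1$ whenever $x+y\ge1$,

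$$
h_{e_j}(s^j,j')+h_{e_{j'}}(s^{j'},j)\ge1.\tag{12}
$$

For a directed edge $e$, let $Q_e(s)=\sum_{j'}r_{j'}(s)h_e(s,j')$. This sum runs over the channels busy at $s$ if $e$ points to an SU, and over the idle channels otherwise. The two directions of an edge thus use complementary sets of flips.

All members of $J_v(s)$ are busy at $s$ if $v$ is an SU, and all are idle if $v$ is a channel. For $j'\ne j$, flipping $j$ changes neither the state of $j'$ nor $r_{j'}$. So (12) implies

$$
\Pi_v(s)\le\sum_{j\in J_v(s)}r_j(s)\,\frac{Q_{e_j}(s^j)}{\Lambda+\lambda_{e_j}(s^j)}.
$$

Sum over $v$, take expectations, and exchange $s$ with $s^j$ by (7). With $e$ ranging over both directions of the edges of $\pi_S$, this gives

$$
\mathbb E\sum_v\Pi_v(S)\le\mathbb E\sum_e\frac{\lambda_e(S)}{\Lambda+\lambda_e(S)}\,Q_e(S)\le Q.
$$

Substitution in (11) proves the lemma. ∎

**Lemma 6.** $AT+Q/3\le1.65\,L+3W$.

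*Proof.* Let $e=(u,i)$ and $s_i=1$. We first show that

$$
\sum_{j\ne i}\sigma_j(s)\big(q_e(s)-q_e(s^j)\big)^2\le q_e(s)(1-q_e(s)).\tag{13}
$$

Condition on $S=s$, and put $Y=\mathbb I[O_i(X)=\{u\}]$. Let $\eta_j$ be the mean of $Y$ with $X_j$ set to 1, minus its mean with $X_j$ set to 0. Then $\operatorname{Cov}(Y,X_j)=\sigma_j(s)\eta_j$. The $X_j$ are independent, so Bessel's inequality gives $\sum_j\sigma_j(s)\eta_j^2\le\operatorname{Var}Y$. For $j\ne i$ we have $|q_e(s)-q_e(s^j)|=(1-P_f-P_m)|\eta_j|$, which proves (13).

By (7), $AT+Q/3=\langle\sum_e\Psi_e\rangle$, where edges are now undirected and

$$
\Psi_e(s,j)=A\,\mathbb I[e\in\Gamma(s,j)]+\tfrac13\big(\mathbb I[e\in\pi_s]h_e(s,j)+\mathbb I[e\in\pi_{s^j}]h_e(s^j,j)\big).
$$

Remove the terms of the edge at channel $j$, if there is one. Also remove the term $A$ of the last path edge. This operation is symmetric in the two states. It removes at most $2A+\frac13<3$ per flip, and hence at most $3W$ in total.

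Every remaining nonzero term belongs to an edge $e=(u,i)$ with $i\ne j$ and $s_i=1$. Put

$$
\Delta=|q_e(s)-q_e(s^j)|/(1-2\kappa).
$$

At most one of the two values of $h_e$ is nonzero, so they contribute at most $\frac13\min(1,2\Delta^2)$.

If the term $A$ remains, then $i$ is an interior vertex of the path. It is then settled in both states, with different SUs. One value of $q_e$ is at least $1-\kappa$ and the other is at most $\kappa$, so $\Delta\ge1$.

Consequently, the remaining contribution of $e$ is at most $(A+\frac13)\Delta^2$ if $i$ is settled at $s$. It is at most $\frac23\Delta^2$ otherwise. Apply the first identity in (7), then (13), then (4). The remaining total is at most

$$
\frac{L}{(1-2\kappa)^2}\max\Big\{\frac{A+1/3}{1-\kappa},\;\frac23\cdot2.32\Big\}\le1.65\,L,
$$

because $A+\frac13<1.642$ and $\kappa=1/2000$. ∎

Combining these lemmas gives the main result.

**Theorem 3.** *For each $a>0$ there is $\gamma_0\in(0,1/e)$ with the following property. If all $\theta_i\in[a,1-a]$ and $\gamma:=\varepsilon+\delta^+\le\gamma_0$, then, for every $N$ and $M$, every distributed policy satisfies in every slot*

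$$
L\ge\frac35N\varepsilon\ln\frac1\gamma.
$$

*Proof.* The case $\varepsilon=0$ is trivial. Suppose that $\varepsilon>0$ and $L<\frac35N\varepsilon\ln(1/\gamma)$. Lemma 3 gives $D\le CN\gamma\ln(1/\gamma)$. For small $\gamma$, (6) and (8) then give

$$
W_1\ge N\varepsilon\big(1-C\gamma\ln(1/\gamma)\big)>0,\qquad
\frac{W_1}{\Lambda D}\ge\frac1{C\gamma\ln(1/\gamma)}.
$$

Apply Lemmas 5 and 6, and divide by $N\varepsilon$. Since $1.65\cdot\frac35=0.99$,

$$
\Big(1-C\gamma\ln\frac1\gamma\Big)\Big(\ln\frac1\gamma-\ln\ln\frac1\gamma-C\Big)\le0.99\ln\frac1\gamma+4.
$$

This is false once $\gamma$ is below a constant depending only on $a$. ∎

**Corollary 1.** *For a sufficiently small $\gamma_0=\gamma_0(a)$, suppose that $\varepsilon>0$, $\gamma=\varepsilon+\delta^+\le\gamma_0$ and $M\ge\varepsilon^{-2}$. Then*

$$
\max\Big\{\delta^-,\;\frac35\varepsilon\ln\frac1\gamma\Big\}\le\frac{L^*}N\le\delta^-+\varepsilon\ln\frac1\gamma+C\varepsilon.
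$$

*If also $\delta=0$, then over $t$ slots every distributed policy has regret at least $tN\varepsilon\big(\frac35\ln(1/\varepsilon)-1\big)$ against the centralized policy of Theorem 1.*

*Proof.* The first claim combines Theorems 2 and 3 with $L\ge N\delta^-$. For the second, $N\ge M\ge\varepsilon^{-2}$ gives $\sqrt N\le N\varepsilon$. For small $\gamma_0$, we have $\lfloor UM/N\rfloor\ge4$ and $(4\varepsilon/a)^2\le\varepsilon/2$. Theorem 1 then bounds the centralized waste by $N\varepsilon$. ∎

### 4.3 Lower Bound Due to Limited Sensing

The sensing term in Theorem 1 decays exponentially in $M$ at full load when $\varepsilon<a/4$. Distributed waste can decay only polynomially, even with perfect sensing.

Call a policy *conflict-free* if, for every common vector $x$, the nonzero values $f_u(x)$ are distinct channels reported idle in $x$. Algorithm 1 is conflict-free.

**Theorem 4.** *Let $\delta=0$.*

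1. *Every distributed policy has $L\ge aN/(4eM)$.*
2. *If $M\ge8$ and $\varepsilon\le\gamma_0$, every conflict-free policy has $L\ge cN/\sqrt{M\ln M}$.*

*Proof.* At full load, $L$ is the expected number of unsuccessful SUs.

(1) Write each report as a random function of the corresponding channel state, with these functions independent of $S$, and fix the functions. Let $R(z)$ be the expected number of unsuccessful SUs when each $\theta_i$ is replaced by $\theta_i-z$, for $0\le z\le a/2$. Counting idle channels gives $R(z)\ge Nz$.

Whenever an SU fails, its failure is forced by the states of at most $2M$ channels: its own sensing set and, for a collision, that of one colliding SU. So at a failing state, at most $2M$ coordinates are pivotal for this failure.

By the Margulis–Russo argument [14], the derivative of an event's probability is at most the sum of the probabilities that each coordinate is pivotal. Pivotality of a coordinate is independent of its value, and each value has probability at least $a/2$. Hence $R'(z)\le(4M/a)R(z)$. At $z=a/(4M)$ this gives $R(0)\ge R(z)/e\ge Nz/e$.

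(2) Put $k=\ln M>2$ and $z=a/(4\sqrt{Mk})$. If $\varepsilon>z/2$, Theorem 3 suffices. So assume $\varepsilon\le z/2$.

Let $\nu$ be the law of $X$. Its coordinate means lie in $[a/2,1-a/2]$ and sum to at most $U+N\varepsilon$. Let $\nu'$ be the product law with every mean reduced by $z$. Write $E_u=\{x:f_u(x)=0\}$. At least $U-|x|$ SUs are silent on any common vector $x$, so

$$
\sum_u\nu'(E_u)\ge Nz/2.
$$

On one coordinate, the likelihood ratio of $\nu'$ to $\nu$ is $1+Y$, where $\mathbb E_\nu Y=0$ and $|Y|\le2z/a$. Hoeffding's lemma gives

$$
\mathbb E_\nu(1+Y)^k\le\mathbb E_\nu e^{kY}\le e^{2k^2z^2/a^2}.
$$

The likelihood ratio on at most $M$ coordinates therefore has $L^k(\nu)$-norm at most $e^{1/8}<2$. By Hölder's inequality, $\nu'(E_u)\le2\nu(E_u)^{1-1/k}$.

Since $\sum_u\nu(E_u)\le L$ and $U\le N$, concavity gives $z/2\le2(L/N)^{1-1/k}$. Finally, $\ln(4/z)\le Ck$, so

$$
L/N\ge(z/4)^{k/(k-1)}\ge cz.
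$$

This proves the second claim. ∎

## 5 Numerical Results

The threshold $\gamma_0$ from our proof is very small, so Theorem 3 should be read asymptotically. The advantage of overlapping sets already appears at moderate parameters.

Let $\theta_i=\frac12$, $U=N/2$ and $P_f=P_m=\varepsilon$. Let $M$ be even, divide $N$, and satisfy $4M\varepsilon^2\le1$. Each group then has $M$ channels and $M/2$ SUs. For $B\sim\mathrm{Bin}(M,\frac12)$,

$$
\mathbb E(B-M/2)^+=\frac M4\binom M{M/2}2^{-M}.
$$

Lemma 2 bounds the expected effect of one error by $H_M$. The proof of Theorem 2 therefore gives

$$
\frac L{N\bar\theta}\le\binom M{M/2}2^{-M-1}+2\varepsilon H_M.
$$

Table 1 evaluates this formula. By Lemma 1, every policy with disjoint sensing sets wastes at least 25% of the idle channels in each case.

**Table 1.** Upper bounds on the percentage of idle channels wasted by Algorithm 1, rounded up.

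| $\varepsilon$ | $M=4$ | $M=8$ | $M=16$ | $M=64$ |
|---|---|---|---|---|
| 0 | 18.8 | 13.7 | 9.9 | 5.0 |
| 0.001 | 19.2 | 14.3 | 10.5 | 6.0 |
| 0.01 | 23.0 | 19.2 | 16.6 | 14.5 |

## 6 Conclusion

We have bounded the throughput of all distributed policies with single-channel access, independent sensing errors, and idle probabilities bounded away from 0 and 1. At full load, with small $\varepsilon$ and $M\ge\varepsilon^{-2}$, the optimal waste lies between $\frac35$ and $1+o(1)$ times $N\varepsilon\ln(1/\varepsilon)$. A common random greedy matching achieves the upper bound without learning, and no communication between slots can remove the logarithm.

The exact leading constant remains open. So does the dependence on $M$ for general policies, where we have a lower bound of order $1/M$ and an upper bound of order $1/\sqrt M$. We have not determined the excess waste above $N\delta^-$ in lightly loaded networks, nor treated access to several channels per SU.
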